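# Semidefinite Relaxation and Randomization for Multicast Beamforming in Large Rayleigh Fading Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semidefinite relaxation (SDR) followed by Gaussian randomization is the standard algorithm for multicast beamforming, and i.i.d. Rayleigh fading is its standard benchmark. We determine how the algorithm performs on this benchmark when the numbers of antennas $N$ and users $M$ grow at a fixed ratio. As long as $\ln L$ is at most a small power of $M$, the minimum SNR of the best of $L$ randomizations is asymptotically distributed as $(1+\sqrt{N/M})^2/M$ times the largest of $L$ independent unit exponentials. The optimal SNR stays bounded away from zero, so for large $L$ in this range the algorithm loses a factor of order $M/\ln L$ on typical channels. More samples cannot close the gap: with high probability, every vector in the range of the relaxed solution has minimum SNR at most $M^{-1/10+\epsilon}$. The relaxation bound itself is off by only a bounded factor. These results rest on a description of the relaxed solution, which is also the capacity-achieving covariance. We find its value to second order, its eigenvalue profile, and its rank.

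**Keywords:** Multicasting, downlink beamforming, semidefinite relaxation, randomization, multicast capacity, Rayleigh fading, random matrices

## I. Introduction

Consider a base station that knows the channels of its subscribers and sends them a common message through one beamformer. Maximizing the smallest received Signal-to-Noise Ratio (SNR) is NP-hard. Sidiropoulos, Davidson and Luo [1] proposed to solve a semidefinite relaxation, draw random beamformers whose covariance is the relaxed solution, and keep the best one.

In their Rayleigh fading experiments, the output moved away from the relaxation bound as the system grew. They listed three possible causes [1, Sec. VIII-A]: the bound may become loose, the number of randomizations may be too small, or the method itself may deteriorate. Worst-case analysis cannot separate these causes, because its bad instances are specially constructed.

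This paper separates them for i.i.d. Rayleigh fading with $M/N$ tending to a positive constant.

- The bound is loose, but only by a bounded factor.
- The SNR grows only logarithmically with the number of Gaussian samples. We obtain its limiting distribution for all polynomial, and some stretched-exponential, sample sizes.
- The method itself fails. The subspace from which it samples contains no good beamformer.

The main difficulty is that the relaxed solution depends on all the channels through a convex program with no closed-form solution. Most of the work goes into locating that solution and its dual variables.

*Organization:* Section II states the problem and reviews earlier work. Section III describes the relaxed solution, and Section IV treats randomization. Section V outlines the duality argument, and Section VI compares the results with published simulations. Section VII concludes. Proofs are in the Appendices.

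*Notation:* $(\cdot)^H$ is the Hermitian transpose. $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_*$ the nuclear norm. $(\cdot)_+$ is the positive part.

## II. Data Model and Problem Statement

The channels $h_1,\dots,h_M$ are independent $\mathcal{CN}(0,I_N)$ vectors, and $H=[h_1,\dots,h_M]$. The transmit power and all noise variances equal one. Throughout, $M\to\infty$ with $M/N\to\alpha\in(0,\infty)$. The max-min fair problem is

$$\mathcal F:\qquad v_*=\max_{w\ne0}\ \mathrm{SNR}(w),\qquad \mathrm{SNR}(w):=\min_i\frac{|h_i^Hw|^2}{\|w\|^2}.$$

We write its relaxation in minimum-power form:

$$\mathcal Q_r:\qquad p=\min\{\operatorname{tr}X:\ X\succeq0,\ h_i^HXh_i\ge1\ \ \forall i\}.$$

The relaxation bound is $v_{\rm sdr}=1/p\ge v_*$. If $X$ is optimal, then $PX/p$ achieves the multicast capacity $\log(1+Pv_{\rm sdr})$ at power $P$ [1, Sec. V].

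Given an optimal $X$, Gaussian randomization draws independent $w_1,\dots,w_L\sim\mathcal{CN}(0,X)$ and attains

$$v_L=\max_{l\le L}\mathrm{SNR}(w_l).$$

This is randC in [1]. Drawing $w=X^{1/2}e$ with $e$ uniform on the sphere gives the same $v_L$ in distribution. We use the constants

$$y=\sqrt{N/M},\qquad \ell_+=(1+y)^2,\qquad r=\Big(\frac{125}{144\pi^2}\Big)^{1/5}\big(M(1+1/y)\big)^{2/5}.$$

### A. Review of Pertinent Prior Art

Luo, Sidiropoulos, Tseng and Zhang [2] proved that randomization loses at most a factor $O(M)$ against the bound, and that this order is attained in the worst case; see also [3]. Jindal and Luo [4] showed that the multicast capacity is of constant order in our regime. The deterioration of randomization in large systems has motivated other transmit schemes [5] and other algorithms [6]. We know of no earlier determination of its performance on Rayleigh channels in this regime.

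The closest work on the relaxed solution concerns the Max-Cut relaxation with random costs. Montanari and Sen [7] found its value to first order. Hastings [8], and Aspelmeier and Moore [9], predicted that its solution has rank of order $n^{2/5}$ in dimension $n$. The ranks of Max-Cut and related random semidefinite programs are also studied in the recent preprints [10], [11]. We claim no novelty for the exponent $2/5$ or for the balance that produces it. As far as we know, Claim 1 below is new for the multicast program, whose constraints are inequalities and may outnumber the dimension. Claims 3 and 4 are the main results.

## III. Relaxation

Let $u_1,u_2,\dots$ be the eigenvectors of $HH^H$, in decreasing order of eigenvalue. Define

$$\bar X=\frac{5}{2r}\sum_{a\le r}\Big(1-(a/r)^{2/3}\Big)u_au_a^H .$$

*Claim 1:* The following hold for all optimal solutions $X$ of $\mathcal Q_r$, with $o(1)$ terms that tend to zero in probability:

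(a) $v_{\rm sdr}=\ell_+\Big(1-\dfrac{25+o(1)}{28\,y\,r}\Big)$;

(b) $\|X/p-\bar X\|_F=o(1)\,\|\bar X\|_F$;

(c) $\operatorname{rank}X=(1+o(1))\,r$.

Channel knowledge therefore multiplies the SNR in the capacity formula by $(1+\sqrt{N/M})^2$ in the limit. The optimal covariance uses about $r$ streams.

*Claim 2:* There is $c=c(\alpha)>0$ such that, with probability tending to one,
$$y^2-o(1)\le v_*\le\ell_+-c .$$

The duality gap thus neither vanishes nor diverges. The lower bound is a direct consequence of Ball's complex plank theorem [12].

## IV. Randomization

*Claim 3:* There is an absolute constant $c_0>0$ such that, if $L\ge1$ and $\ln L\le M^{c_0}$, then

$$\sup_{\theta\ge0}\Big|\Pr\Big(\frac{M\,v_L}{v_{\rm sdr}}\le\theta\Big)-(1-e^{-\theta})^L\Big|\to0 .$$

The probability is over the channels and the samples. In particular, if $L\to\infty$, then $Mv_L/v_{\rm sdr}-\ln L$ converges in distribution to the standard Gumbel law.

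For a beam chosen without channel knowledge, $M\cdot\mathrm{SNR}$ is exactly a unit exponential. One SDR sample improves on such a beam only by the constant factor $\ell_+$.

*Corollary 1:* If $L\to\infty$ and $\ln L\le M^{c_0}$, then $v_*/v_L$ is of order $M/\ln L$ in probability.

The next result covers any number of samples. It also covers the principal component of $X$, and any other rule that returns a combination of the columns of $X$.

*Claim 4:* Fix $\epsilon>0$. With probability tending to one, every optimal $X$ satisfies

$$\max_{0\ne w\in\operatorname{range}X}\mathrm{SNR}(w)\le M^{-1/10+\epsilon}.$$

*Remark 1:* The proof gives $c_0=10^{-5}$, which we have not optimized. We expect the true exponent in Claim 4 to be $3/5$, but we do not prove this. The method randB of [1] leaves the range of $X$ and is not covered.

## V. The Role of the Dual Variables

This section is an informal guide to the proofs. A covariance spread over $k$ leading eigenvectors loses about $(k/M)^{2/3}$, because it must use eigenvalues below the spectral edge. It also gives the users gains that fluctuate by about $k^{-1/2}$. Equalizing these gains costs about $1/k$. The two losses balance at $k\asymp M^{2/5}$.

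Appendix II turns this picture into an explicit dual vector and a test covariance. They show that every optimal primal and dual solution is close to the explicit pair. It follows that most users see nearly independent gains under randomization, which leads to Claim 3.

Closeness on average does not control the range of $X$. A few large multipliers could add directions to it that are concentrated on a few users. Appendix III rules this out by removing one user at a time. Every remaining direction lies near the spectral edge, and along every such direction some user is in a deep fade.

## VI. Comparison with Reported Simulations

For large $L$, the limit law in Claim 3 suggests the estimate $v_L\approx v_{\rm sdr}(\ln L+0.58)/M$. We take $v_{\rm sdr}$ from Table V of [1] and count $L=60NM$ samples for randA and randC together.

| $N/M$ | 4/8 | 4/16 | 8/16 | 8/32 |
|---|---|---|---|---|
| Estimate | 1.07 | 0.40 | 0.85 | 0.34 |
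| Reported in [1] | 0.94 | 0.51 | 0.86 | 0.45 |

These systems are far from the asymptotic regime, and the reported runs also used randB. The comparison is only indicative. It suggests that the observed losses were a few dB because $\ln L$ was comparable to $M$.

## VII. Conclusions

In large i.i.d. Rayleigh systems with proportionally many antennas and users, the relaxation gives a bound that is accurate up to a constant factor. Gaussian randomization with polynomially many samples loses, up to a logarithm, as much as the worst-case analysis allows. A rounding method with bounded loss must leave the range of the relaxed solution. The sharp exponent in Claim 4 remains open.

## Appendix I: Preliminaries

Put $s=M^{-1/5}$ and $t=M^{-1/100}$. Then $s=t^{20}$ and $r\asymp s^{-2}$.

All estimates below hold with probability at least $1-M^{-D}$ for every fixed $D$. We write $x\lesssim x'$ for $x\le Cx'$. We write $x\prec x'$, or $x=O_\prec(x')$, if $|x|\le M^\epsilon x'$ for every fixed $\epsilon>0$.

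A vector $d\in\mathbb R^M$ also denotes the matrix $\operatorname{diag}(d)$. Its average is $\langle d\rangle$, and $|d|_1=\langle|d|\rangle$, $|d|_2=\langle d^2\rangle^{1/2}$.

### A. Change of coordinates

Let $n=\min(M,N)$, and let $\ell_1\ge\dots\ge\ell_n$ be the nonzero eigenvalues of $HH^H/M$. Write

$$H^H=\sqrt M\,OQ^{-1/2}U^H,\qquad Q=\operatorname{diag}(q_a),\quad q_a=1/\ell_a .$$

Here $O$ is an $M\times n$ Haar isometry independent of $Q$, with rows $o_i^H$. Define

$$\Phi(d)=O^HdO,\qquad g_i(V)=M\|o_i^HV\|^2,\qquad Z(\lambda)=Q-\Phi(\lambda).$$

Then $\operatorname{tr}V^H\Phi(d)V=\langle d\,g(V)\rangle$. An optimal $X$ has the form $UQ^{1/2}YQ^{1/2}U^H$, and $h_i^HXh_j=Mo_i^HYo_j$. The primal and dual programs are strictly feasible, so

$$p=\min\{\operatorname{tr}QY:\ Y=VV^H,\ g(V)\ge1\}=\max\{\langle\lambda\rangle:\ \lambda\ge0,\ Z(\lambda)\succeq0\}.$$

For every feasible pair,

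$$\operatorname{tr}QY-\langle\lambda\rangle=\operatorname{tr}Z(\lambda)Y+\langle\lambda(g(V)-1)\rangle .\tag{1}$$

In particular, $\operatorname{range}Y\subseteq\ker Z(\lambda)$ for an optimal pair. The condition $Z(\lambda)\succeq0$ is equivalent to $I-M^{-1}\sum_i\lambda_ih_ih_i^H\succeq0$. Hence $\lambda_i\le M/\|h_i\|^2\lesssim1$ for feasible $\lambda$.

### B. Eigenvalues

We use the rigidity theorem [13, Thm. 2.10]. For fixed $\epsilon>0$ and $a\le(1-\epsilon)n$, the eigenvalue $\ell_a$ is within $O_\prec(a^{-1/3}M^{-2/3})$ of the point above which the measure

$$\frac{M}{2\pi\ell}\sqrt{(\ell_+-\ell)(\ell-\ell_-)}\;d\ell,\qquad \ell_-=(1-y)^2,$$

has mass $a$. Put

$$q=1/\ell_+,\qquad A=Q-q_1I,\qquad \omega=\frac{2\sqrt y\,\ell_+^2}{3\pi},\qquad \chi=y\ell_+ .$$

Expanding at the edge gives $q_1=q+O_\prec(M^{-2/3})$ and

$$\begin{aligned}A_a&=(1+o(1))(a/\omega M)^{2/3}+O_\prec(M^{-2/3})&&(a\le\sqrt M),\\ A_a+s^3&\asymp(a/M)^{2/3}+s^3&&(a\le n/2).\end{aligned}\tag{2}$$

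Also, for $s^3\le\eta=o(1)$,

$$M^{-1}\operatorname{tr}(A+\eta I)^{-1}=\frac{\ell_+}{2\pi}\int\sqrt{\frac{\ell-\ell_-}{\ell_+-\ell}}\,d\ell+o(1)=\chi+o(1).\tag{3}$$

Indeed, the first $\epsilon M$ terms contribute $O(\epsilon^{1/3})$, and the Marchenko–Pastur law handles the rest. Note that $r=(5/4\chi)^{3/5}(\omega M)^{2/5}$. Except in Appendix III, we condition on $Q$.

Realize $O$ by Gram–Schmidt orthogonalization of a standard complex Gaussian matrix $\Gamma$. For the first $k$ columns, $\Gamma_{[k]}/\sqrt M=O_{[k]}C_k$ with $C_k$ upper triangular. The entries of $C_k$ above the diagonal are i.i.d. $\mathcal{CN}(0,1/M)$, and $M(C_k)_{aa}^2$ is a Gamma$(M-a+1)$ variable. Put $D=A+s^2I$. For $k\le M^{1-\epsilon}$,

$$\|C_k-I\|\prec\sqrt{k/M},\qquad \|D^{1/2}C_k^{-1}D^{-1/2}\|\le\|C_k^{-1}\|\lesssim1.\tag{4}$$

The second bound holds because $D_a$ is nondecreasing. On upper triangular matrices, the conjugation is therefore entrywise multiplication by $\exp(-\frac12|\ln D_a-\ln D_b|)$, a positive semidefinite matrix with unit diagonal.

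### C. Three estimates

*Lemma 1:* Let $(\gamma_i,d_i)$, $i\le M$, be i.i.d., with $\gamma_i\sim\mathcal{CN}(0,I_k)$ and $k\le M$. Suppose $d_i$ is real and $(\mathbb E|d_i|^m)^{1/m}\le C_m\nu$ for all $m$. For fixed $B\succeq0$,

$$\Big\|B^{1/2}\Big(\frac1M\sum_id_i\gamma_i\gamma_i^H-\mathbb E\,d\gamma\gamma^H\Big)B^{1/2}\Big\|\prec\nu\Big(\sqrt{\frac{\|B\|\operatorname{tr}B}{M}}+\frac{\operatorname{tr}B}{M}\Big).$$

The same bound holds for every fixed moment.

*Proof:* Truncate the summands at norm $M^\epsilon\nu\operatorname{tr}B$. The error is smaller than any power of $M$. By Hölder's inequality, the second moment of a summand is at most $C\nu^2(\operatorname{tr}B)B$. Apply the matrix Bernstein inequality [14]. □

*Lemma 2:* Let $\mathcal B$ be a traceless Hermitian operator on a subspace of $\mathbb C^M$ of dimension at least $M/2$. Rotate it by a Haar unitary of that subspace, and extend it by zero. Let $\ln^2M\le x=o(M)$, and fix at most $e^x$ subspaces of dimension at most $x$. The compression of $\mathcal B$ to each of them has norm
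$$\lesssim(\|\mathcal B\|_F\sqrt x+\|\mathcal B\|x)/M .$$

*Proof:* For a fixed unit vector $u$, the form $u^H\mathcal Bu$ is distributed as $\zeta^H\mathcal B_0\zeta/\|\zeta\|^2$ times a factor at most one. Here $\zeta$ is standard Gaussian and $\mathcal B_0$ is the unrotated operator. Bernstein's inequality gives the bound with failure probability $O(e^{-Cx})$. Take a union bound over $\frac14$-nets of the subspaces. □

Let $B$ be positive diagonal, with $\operatorname{tr}B\le(\chi+o(1))M$ and $m(1+\|B\|)\ln^2M=o(M)$. Lemma 2, applied to $OBO^H-(\operatorname{tr}B/M)I$ and the coordinate subspaces, gives

$$\|1_SOw\|^2\le(\chi+o(1))\,w^HB^{-1}w\qquad\text{for all }w\text{ and all }|S|\le m.\tag{5}$$

*Lemma 3:* Fix $j\le n$ and a closed interval $\mathcal I$. Let $\zeta\sim\mathcal{CN}(0,I_j)$ and $\beta^2=\mathbb E\operatorname{dist}(\|\zeta\|/\sqrt j,\mathcal I)^2$. Simultaneously for all $n\times j$ isometries $V$,

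$$\Big(\big|\operatorname{dist}(\sqrt{g(V)/j},\mathcal I)\big|_2-\beta\Big)^2\lesssim\frac1j\operatorname{tr}V^HAV+O_\prec(M^{-1/2}).$$

*Proof:* Realize $O$ as the leading $n$ eigenvectors of an $M\times M$ GUE matrix $\mathsf G$ with entry variance $1/M$. Its $a$-th eigenvalue is within $O_\prec(M^{-2/3})$ of the corresponding semicircle quantile [13, (2.33)]. By (2), $O^H(2I-\mathsf G)O\preceq C(A+s^3I)$.

For an $M\times j$ isometry $T$, let $\phi_i=\sqrt{M/j}\,\|T_{i\cdot}\|$ and $f(T)=\frac12(|\operatorname{dist}(\phi,\mathcal I)|_2-\beta)^2$. It suffices to show that

$$\Psi:=\sup_T\big\{f(T)+j^{-1}\operatorname{tr}T^H(\mathsf G-2I)T\big\}\le O_\prec(M^{-1/2}).$$

Any two isometries satisfy $\|TT^H-T'T'^H\|_F^2\le2\|T-T'\|_F^2$; this is a rearrangement of $\|I-T^HT'\|_F^2\ge0$. So $\operatorname{tr}T^H\mathsf GT$ has smaller increments than $2\operatorname{Re}\operatorname{tr}(\Xi^HT)/\sqrt M$, where $\Xi$ is standard Gaussian of size $M\times j$. The Sudakov–Fernique inequality [15] says that, of two Gaussian processes with equal means, the one with smaller increments has the smaller expected supremum. Hence

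$$\mathbb E\Psi\le\mathbb E\sup_T\big\{f(T)-j^{-1}\|T-\Xi/\sqrt M\|_F^2\big\}.$$

Put $b_i=\|\Xi_{i\cdot}\|/\sqrt j$. The subtracted term is at least $|\phi-b|_2^2$, so the supremum is at most $(|\operatorname{dist}(b,\mathcal I)|_2-\beta)^2$. The function $|\operatorname{dist}(b,\mathcal I)|_2$ is $(jM)^{-1/2}$-Lipschitz in $\Xi$ and has second moment $\beta^2$. The Poincaré inequality gives $\mathbb E\Psi\lesssim1/M$.

Finally, $\Psi$ is $O(M^{-1/2})$-Lipschitz in the standard Gaussians defining $\mathsf G$. Gaussian concentration completes the proof. □

## Appendix II: The Optimal Primal and Dual Solutions

### A. An explicit dual vector

Let $K=\lceil Mt^6\rceil$. Subscript 1 denotes the first $K$ eigen-indices and subscript 2 the others, so $O=[O_1\ O_2]$. Let $\Pi$ be the projection onto block 1. Let $R$ be the inverse of block 2 of $A$, and put $\hat\chi=\operatorname{tr}R/(M-K)$. By (2) and (3),

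$$\hat\chi=\chi+o(1),\qquad\|R\|\lesssim t^{-4},\qquad\operatorname{tr}R^2\lesssim M/t^2,\qquad\sum_{a\le K}D_a^{-1}\lesssim Mt^2 .$$

Choose $\mu$ so that $Y^\circ=2\hat\chi(\mu I-A)_+$ has trace one, and put $A_\mu=(A-\mu I)_+$. Since $\int_0^1(1-x^{2/3})dx=\frac25$ and $\int_0^1(1-x^{2/3})^2dx=\frac8{35}$, (2) gives

$$\mu\sim\frac5{4\chi r},\quad \operatorname{rank}Y^\circ\sim r,\quad Y^\circ_{aa}=\frac5{2r}\big(1-(a/r)^{2/3}\big)_++o(1/r),\quad\|Y^\circ\|_F^2\sim\frac{10}{7r}.\tag{6}$$

Let $\gamma_i^H$ be the rows of $\Gamma_{[K]}$. Define

$$\delta_i=\frac{1-\gamma_i^HY^\circ\gamma_i}{2\hat\chi},\qquad\sigma^2=\mathbb E\delta_i^2=\frac{\|Y^\circ\|_F^2}{4\hat\chi^2},\qquad p^\circ=q_1+\mu-\hat\chi\sigma^2 .$$

Then $\max_i|\delta_i|\prec s$ and $\langle\delta\rangle\prec s/\sqrt M$. Also define

$$\mathcal E=O_2RO_2^H-\hat\chi(I-O_1O_1^H),\qquad G=I+(\hat\chi I\oplus R)\,\Phi(\delta)\,\Pi .$$

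For every matrix $W$ with $n$ rows,

$$OGW=OW+(\hat\chi I+\mathcal E)\,\delta\,O_1W_1 .\tag{7}$$

Given $\Gamma_{[K]}$, the operator $\mathcal E$ satisfies the hypotheses of Lemma 2. Its compressions have norm $\lesssim t^2$ when $x=O(K)$, and norm $\prec t^{-1}M^{-1/2}$ when $x=\ln^2M$.

Below, $O_\prec(t)D$ denotes a Hermitian matrix $\Delta$ with $\|D^{-1/2}\Delta D^{-1/2}\|\prec t$.

*Lemma 4:* We have
$$G^HZ(p^\circ+\delta)G=A_\mu+O_\prec(t)D,\qquad \|D^{1/2}(G-I)\|\lesssim s,\qquad \|G-I\|\lesssim s/t^2 .$$

*Proof:* Direct computation gives $\mathbb E\delta\gamma\gamma^H=-Y^\circ/(2\hat\chi)$ and $\mathbb E\delta^2\gamma\gamma^H=\sigma^2I+(Y^\circ)^2/(2\hat\chi^2)$. Apply Lemma 1 with $B=D^{-1}$ and with $B=I$ on block 1, and use (4) to pass from $\Gamma$ to $O$. This gives

$$\Phi_{11}(\delta)=-\frac{Y^\circ}{2\hat\chi}+O_\prec(t)D,\qquad\|\Phi_{11}(\delta)\|\prec st^3,\qquad\|\Phi_{11}(\delta^2)-\sigma^2I\|\prec s^2t^3 .$$

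Abbreviate $\Phi=\Phi(\delta)$. Lemma 2 on the range of $\delta O_1$ yields

$$\Phi_{12}R\Phi_{21}=\hat\chi\big(\Phi_{11}(\delta^2)-\Phi_{11}^2\big)+O_1^H\delta\mathcal E\delta O_1=\hat\chi\sigma^2I+O_\prec(s^2t^2).$$

The two bounds on $G-I$ follow.

Now $Z(p^\circ+\delta)=A+(\hat\chi\sigma^2-\mu)I-\Phi$. Its first diagonal block is $A_\mu+\hat\chi\sigma^2I+O_\prec(t)D$. Its second is $R^{-1}+O_\prec(s)$, and $s\|R\|\lesssim t^{16}$. For $x=(x_1,x_2)$, put $x'=(x_1,\ x_2-R\Phi_{21}x_1)$. Completing the square gives

$$x^HZ(p^\circ+\delta)x=x'^HA_\mu x'+O_\prec(t)\,x'^HDx' .$$

If $x=Gw$, then $x'-w=\hat\chi(\Phi_{11}w_1,\,-R\Phi_{21}\Phi_{11}w_1)$. Hence $\|D^{1/2}(x'-w)\|\prec t^5\|D^{1/2}w\|$, and the lemma follows. □

Since $D\preceq A_\mu+Cs^2I$, Lemma 4 gives $Z(p^\circ+\delta)\succeq-\epsilon_0I$ for some $0\le\epsilon_0\prec ts^2$. The vector $\lambda^\circ=p^\circ-\epsilon_0+\delta$ is therefore dual feasible, and all its entries are $q+o(1)$. Put $Z^\circ=Z(\lambda^\circ)$.

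### B. The dual optimum

*Lemma 5:* For every optimal $\lambda$, the difference $\xi=\lambda-\lambda^\circ$ satisfies $0\le\langle\xi\rangle\prec ts^2$ and $|\xi|_2\prec\sqrt t\,s$.

*Proof:* Optimality gives $\langle\xi\rangle\ge0$. Put $\rho=|\xi|_2$ and define

$$V_0=C_K(Y^\circ)^{1/2},\qquad V^\circ=GV_0,\qquad T=O_1V_0=\Gamma_{[K]}(Y^\circ)^{1/2}/\sqrt M .$$

As $C_K$ is upper triangular, $A_\mu V_0=0$. Lemma 4 gives $\operatorname{tr}V^{\circ H}Z^\circ V^\circ\prec ts^2$.

By (7), $OV^\circ=T+\hat\chi\delta T+\mathcal E\delta T$. Since $\|T\|\lesssim s$, Lemma 2 gives, for all $i$,

$$\sqrt M\|e_i^H\mathcal E\delta T\|\prec s/t,\qquad M|e_i^H\mathcal E\delta TT^He_i|\prec s^2/t .$$

Consequently,

$$g_i(V^\circ)=(1+\hat\chi\delta_i)^2(1-2\hat\chi\delta_i)+O_\prec(s^2/t^2)=1+O_\prec(s^2/t^2).$$

With $Z=Z(\lambda)=Z^\circ-\Phi(\xi)$, we obtain

$$\operatorname{tr}V^{\circ H}ZV^\circ+\langle\xi\rangle\prec ts^2+\rho s^2/t^2.\tag{8}$$

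Both terms on the left are nonnegative. Because $0\preceq Z\preceq Q$, we have $\|Q^{-1/2}ZV^\circ\|_F^2\le\operatorname{tr}V^{\circ H}ZV^\circ$. The same holds for $Z^\circ$. Therefore

$$\|Q^{-1/2}\Phi(\xi)V^\circ\|_F^2\prec ts^2+\rho s^2/t^2.\tag{9}$$

We now show that the left side is $\gtrsim\rho^2$ for every $\xi$. Let $m=\lfloor n/2\rfloor$, so that $q_m\lesssim1$. The rows of $OV^\circ-T$ have norm $\prec s/(t\sqrt M)$, so it suffices to prove $\|O_{[m]}^H\xi T\|_F^2\gtrsim\rho^2$.

Let $\Gamma_a$ be column $a$ of $\Gamma$. Since $O_{[m]}O_{[m]}^H\succeq\Gamma_{[m]}\Gamma_{[m]}^H/(CM)$,

$$\|O_{[m]}^H\xi T\|_F^2\gtrsim\frac1M\,\xi^H\Big(\sum_{K<a\le m}\operatorname{diag}(\Gamma_a)^HTT^H\operatorname{diag}(\Gamma_a)\Big)\xi .$$

Given $T$, the summands are independent and positive semidefinite. Truncate the Gaussian entries at modulus $\ln M$. Each summand then has mean $\succeq I/(4M)$ and norm $\lesssim s^2\ln^2M$. By the matrix Chernoff inequality [14], the sum is $\succeq cI$, as required.

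Thus (9) gives $\rho\prec\sqrt t\,s$, and (8) gives $\langle\xi\rangle\prec ts^2$. □

By Lemma 5 and (6),

$$p=p^\circ+O_\prec(ts^2)=q+\frac{25+o(1)}{28\chi r}.\tag{10}$$

### C. The primal optimum

*Lemma 6:* Every optimal $Y$ satisfies $\operatorname{tr}Y=1+O_\prec(ts^2)$ and $\|Y-Y^\circ\|_F\prec t^{1/8}s$. The corresponding $X$ satisfies $\|X-qUY^\circ U^H\|_F\prec t^{1/8}s$.

*Proof:* Write $Y=VV^H$ and $V=GW$. Apply (1) to $Y$ and $\lambda^\circ$, and use Lemmas 4 and 5:

$$|g(V)-1|_1\prec ts^2,\qquad\operatorname{tr}W^HA_\mu W\prec ts^2 .$$

The first bound gives $\operatorname{tr}Y=\langle g(V)\rangle=1+O_\prec(ts^2)$. Let $k=\lceil Mt^{3/4}\rceil$, and let $W'$ retain only the first $k$ rows of $W$. The second bound and (2) give

$$\|D^{1/2}W\|_F\lesssim s,\qquad\|W_2\|_F\prec st^{-3/2},\qquad\|W-W'\|_F\prec t^{1/4}s .$$

*Step 1: expansion of the gains.* For matrices $P,P'$ with $M$ rows, the vector with entries $M(PP'^H)_{ii}$ has $|\cdot|_1$-norm at most $\|P\|_F\|P'\|_F$. Expanding (7), we obtain

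$$\big|g(V)-g(W')-2\hat\chi\,\delta\,g(\Pi W)-2\psi\big|_1\prec t^{1/4}s,$$

where $\psi_i=M\operatorname{Re}(\mathcal E\delta O_1W_1W_1^HO_1^H)_{ii}$. The same estimate gives $|g(\Pi W)-1|_1\prec s/t^4$. We may therefore replace $\delta\,g(\Pi W)$ by $\delta$.

Next,

$$|\psi|_1=\max_{d\in\{\pm1\}^M}\operatorname{Re}\operatorname{tr}(W_1W_1^HT_d),\qquad T_d=O_1^Hd\,\mathcal E\delta O_1 .$$

Condition on $\Gamma_{[K]}$ and put $\bar\delta=\max_i|\delta_i|$. For fixed $d$, Lemma 2 gives $\|T_d\|\le C\bar\delta t^2$ with probability at least $\frac12$. The Frobenius distance from $T_d$ to this operator-norm ball is an $O(\bar\delta t^{-4})$-Lipschitz function of the Haar unitary defining $\mathcal E$.

A 1-Lipschitz function on the unitary group of order $m$ exceeds its median by $x$ with probability at most $Ce^{-cmx^2}$ [16]. A union bound over all $2^M$ sign vectors shows that every distance is $O(\bar\delta t^{-4})$. Hence

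$$|\psi|_1\prec st^2+st^{-4}\|W_1W_1^H\|_F .$$

Let $\gamma_i^H$ now denote the rows of $\Gamma_{[k]}$, and put $\Delta=C_k^{-1}W'W'^HC_k^{-H}-Y^\circ$. Then $g_i(W')-(1-2\hat\chi\delta_i)=\gamma_i^H\Delta\gamma_i$. Also $\|W_1W_1^H\|_F\lesssim\|\Delta\|_F+s$. We have shown

$$\frac1M\sum_i|\gamma_i^H\Delta\gamma_i|\prec t^{1/4}s+st^{-4}\|\Delta\|_F.\tag{11}$$

*Step 2: a uniform lower bound.* This is a weighted form of the $\ell_1$-isometry estimate used in phase retrieval [17]. Consider the supremum of

$$\Big|\frac1M\sum_i|\gamma_i^H\Delta'\gamma_i|-\mathbb E|\gamma^H\Delta'\gamma|\Big|$$

over Hermitian $k\times k$ matrices with $\|D^{1/2}\Delta'D^{1/2}\|_*\le1$. By symmetrization and contraction [18, Lemma 6.3, Thm. 4.12], each $L^m$ norm of this supremum is at most four times that of

$$\Big\|D^{-1/2}\Big(\frac1M\sum_i\varepsilon_i\gamma_i\gamma_i^H\Big)D^{-1/2}\Big\|,$$

where the $\varepsilon_i$ are independent signs. Since $\sum_{a\le k}D_a^{-1}\lesssim Mt^{1/4}$, Lemma 1 bounds this by $O_\prec(t^{1/8}/s)$.

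Equivalence of moments for Gaussian polynomials gives $\mathbb E|\gamma^H\Delta'\gamma|\gtrsim\|\Delta'\|_F$. By (4), our matrix $\Delta$ has $\|D^{1/2}\Delta D^{1/2}\|_*\lesssim s^2$. So the left side of (11) is at least $c\|\Delta\|_F-O_\prec(t^{1/8}s)$. It follows that $\|\Delta\|_F\prec t^{1/8}s$. The bounds on $C_k-I$, $G-I$ and $W-W'$ then give $\|Y-Y^\circ\|_F\prec t^{1/8}s$.

*Step 3: return to $X$.* We have $(Q^{1/2}-q_1^{1/2}I)^2\preceq A$ and $\operatorname{tr}AY=p-q_1\operatorname{tr}Y\lesssim s^2$. Also $\|V\|^2\le\|Y\|_F\lesssim s$. Hence $\|Q^{1/2}YQ^{1/2}-q_1Y\|_F\lesssim s^{3/2}$. □

## Appendix III: No Multiplier Is Too Large

*Lemma 7:* For every optimal $\lambda$ and every $i$,
$$\chi(\lambda_i-q)\le\frac{y}{1+y}+o(1).$$

*Proof:* We use a leave-one-out (cavity) argument. Put $h=h_i$. Let $X'=V'V'^H$ be optimal for the other $M-1$ users, chosen as a function of their channels. Lemma 6 for that system gives $\operatorname{tr}X'=q+o(1)$ and $\|X'\|_F\lesssim s$. Since $h$ is independent of $X'$, the vector $\phi=V'^Hh$ has $\|\phi\|^2=q+o(1)$.

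Let $\mathcal Z=I-M^{-1}\sum_j\lambda_jh_jh_j^H$, so $0\preceq\mathcal Z\preceq I$. Feasibility of $X'$ and the inequality $\operatorname{tr}X'\le p=\langle\lambda\rangle$ give

$$\operatorname{tr}V'^H\mathcal ZV'\le\lambda_i(1-\|\phi\|^2)/M.\tag{12}$$

Complementary slackness in the smaller system gives

$$\mathcal ZV'=-F-\lambda_ih\phi^H/M,$$

where $F$ lies in the real span $\mathcal L$ of the matrices $h_jh_j^HV'$, $j\ne i$. By (12), $\|F\|_F\lesssim M^{-1/2}$.

Fix $\epsilon>0$ and define

$$B=\Big((1+\epsilon)I-\frac qM\sum_{j\ne i}h_jh_j^H\Big)^{-1},\qquad b=\frac{h^HBh}{M},\qquad T=Bh\phi^H .$$

The matrix $B$ is positive definite with norm at most $2/\epsilon$. Both $B$ and $\mathcal L$ are independent of $h$.

Let $E_l$ be an orthonormal basis of $\mathcal L$ for the real Frobenius inner product. The coordinates of $T$ are $\operatorname{Re}h^HV'E_l^HBh$. Their squared means sum to at most $\|BV'\|_F^2\lesssim1$. Each fluctuates by $O_\prec(\|V'\|)=O_\prec(\sqrt s)$. The projection of $T$ onto $\mathcal L$ therefore has norm $\prec\sqrt{Ms}$. It follows that

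$$\operatorname{Re}\operatorname{tr}T^H\mathcal ZV'=-\lambda_ib\|\phi\|^2+o(1).\tag{13}$$

Next,

$$\mathcal Z=B^{-1}-\epsilon I-\frac1M\sum_{j\ne i}(\lambda_j-q)h_jh_j^H-\frac{\lambda_i}Mhh^H .$$

We have $|h_j^HBh|^2\prec M$ for $j\ne i$, and $|\lambda-q|_1\prec s$ by Lemma 5. Hence

$$\operatorname{tr}T^H\mathcal ZT\le M\|\phi\|^2\big(b-\lambda_ib^2+o(1)\big).\tag{14}$$

Apply the Cauchy–Schwarz inequality for $\mathcal Z$ to (12)–(14). With $z=\lambda_ib$, it gives

$$z^2q^2\le zq(1-q)(1-z)+o(1).$$

Thus $z\le1-q+o(1)$.

Finally, $b=\operatorname{tr}B/M+o(1)$. Let $M\to\infty$ and then $\epsilon\downarrow0$. The identity $(1-q\ell)^{-1}=1+q\ell/(1-q\ell)$ and the integral in (3) show that $b$ approaches $y^2+q\chi=y(1+y)$. Therefore $\lambda_i\le(1-q)/(y(1+y))+o(1)$, which rearranges to the statement. □

Fix a constant $\kappa<1$ larger than the limit of $y/(1+y)$. Then $\xi_i\le\kappa/\chi$ and $\lambda_i-q_1\le\kappa/\chi$ for all $i$.

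## Appendix IV: Proofs of Claims 1, 2 and 4

*Proof of Claim 1:* Part (a) is (10). Part (b) follows from Lemma 6 and (6). Every matrix of rank at most $(1-\epsilon)r$ is at Frobenius distance at least $c_\epsilon\|\bar X\|_F$ from $\bar X$. This gives the lower bound in (c).

For the upper bound, fix an optimal $\lambda$ and let $j=\lceil(1+\epsilon)r\rceil$. Suppose that $\ker Z(\lambda)$ contains the range of an $n\times j$ isometry $V$. Put

$$W=G^{-1}V,\qquad g=g(V)/j,\qquad e=\operatorname{tr}(W^HA_\mu W)/j .$$

Since $W^HW\succeq(1-o(1))I$, Ky Fan's inequality and (2) give $e\ge c_\epsilon s^2$. Lemma 4 then gives $\operatorname{tr}V^HAV/j\lesssim e$ and

$$(1-o(1))\,e\le j^{-1}\operatorname{tr}V^HZ^\circ V=\langle\xi g\rangle.\tag{15}$$

Let $\tau=t^{1/8}$. Let $\xi'$ be $\xi$ clipped to $[-\tau,\tau]$, and let $S=\{i:\xi_i>\tau\}$. Lemmas 5 and 7 give

$$\xi\le\xi'+(\kappa/\chi)1_S,\qquad|S|\prec Ms^2t^{3/4},\qquad\langle\xi'\rangle\le\langle\xi\rangle+|\xi|_2^2/\tau=o(s^2).$$

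Apply Lemma 3 with $\mathcal I=\{1\}$, for which $\beta^2\le1/j$. It gives $|\sqrt g-1|_2^2\lesssim e$. Hence

$$\langle\xi'g\rangle\le\langle\xi'\rangle+2|\xi|_2\,|\sqrt g-1|_2+\tau|\sqrt g-1|_2^2=o(e).$$

For the users in $S$, apply (5) with $B=(A_\mu+s^2\sqrt t\,I)^{-1}$. Its trace is $(\chi+o(1))M$ by (2) and (3). We obtain

$$\|1_SOW\|_F^2\le(\chi+o(1))je,\qquad\|1_SO_1\|\lesssim t^2 .$$

Lemma 2, with a union bound over the possible sets $S$, gives $\|1_S\mathcal E\delta O_1\|\prec st^2$. By (7),

$$\langle1_Sg\rangle=\|1_SOV\|_F^2/j\le(\chi+o(1))e .$$

So $\langle\xi g\rangle\le(\kappa+o(1))e$, which contradicts (15). Therefore $\operatorname{rank}X\le\dim\ker Z(\lambda)<j$. □

For a unit vector $x\in\mathbb C^n$ and $w=UQ^{1/2}x$,

$$\mathrm{SNR}(w)=\frac{\min_ig_i(x)}{q_1+x^HAx},\qquad\min_ig_i(x)\le\langle g(x)\rangle=1.\tag{16}$$

Fix $0<v\le1$, and apply Lemma 3 with $j=1$ and $\mathcal I=[\sqrt v,\infty)$. Here $\beta^2\gtrsim v^2$, so for all unit $x$,

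$$\min_ig_i(x)\ge v\quad\Longrightarrow\quad x^HAx\ge cv^2-O_\prec(M^{-1/2}).\tag{17}$$

*Proof of Claim 2:* An optimal beamformer lies in the range of $U$. If $\min_ig_i<\frac14$, then (16) bounds its SNR by $\ell_+/4+o(1)$. Otherwise (16) and (17) bound it by $1/(q_1+c)$.

For the lower bound, Ball's theorem [12] states that any $M$ vectors $h_i\in\mathbb C^N$ admit a unit vector $w$ with $|h_i^Hw|^2\ge\|h_i\|^2/M$ for all $i$. Here $\min_i\|h_i\|^2/M=y^2+o(1)$. □

*Proof of Claim 4:* Up to scaling, a vector in the range of $X$ is $UQ^{1/2}x$ with $x$ a unit vector in $\ker Z(\lambda)$. Put $d=\lambda-q_1$, $g=g(x)$ and $e=x^HAx$. Then $e=\langle dg\rangle$, $|d|_2\prec s$, and $d_i\le\kappa/\chi$ for all $i$.

The set $S=\{i:d_i>t\}$ has size $\prec Ms^2/t^2$. By (5) with $B=(A+sI)^{-1}$,

$$\langle1_Sdg\rangle\le(\kappa+o(1))(e+s).$$

Outside $S$, use $g_i\le2\ln^2M+2(\sqrt{g_i}-\ln M)_+^2$. Lemma 3 with $j=1$ and $\mathcal I=[0,\ln M]$ gives

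$$\langle1_{S^c}dg\rangle\le2|d|_1\ln^2M+Ct\big(e+O_\prec(M^{-1/2})\big).$$

Since $\kappa<1$, these bounds imply $e\prec s$. Apply (17) with $v=M^{-1/10+\epsilon/2}$, and then (16). □

## Appendix V: Proof of Claim 3

*Lemma 8:* Let $\varepsilon=M^{-1/2500}$. Let $x_1,\dots,x_M$ be centered, jointly circular Gaussian variables with variances at least one. Suppose that $|\mathbb Ex_i\bar x_j-1_{i=j}|\le\varepsilon$ for all $i,j$ in a set $\mathcal G$ of size at least $(1-\varepsilon)M$. Then, uniformly for $0\le\theta\le\varepsilon^{-1/10}$,

$$\Pr\big(\min_i|x_i|^2\ge\theta/M\big)=(1+o(1))\,e^{-\theta}.$$

*Proof:* Put $\tau=\theta/M$, and call $i$ *faded* if $|x_i|^2<\tau$. Let $I_i$ be the indicator of this event and $\pi_i=\mathbb EI_i\le\tau$.

*Step 1: the indices in $\mathcal G$.* This step remains valid with $3\varepsilon$ in place of $\varepsilon$. Let $m$ be an integer between $\varepsilon^{-1/5}$ and $2\varepsilon^{-1/5}$. For $J\subseteq\mathcal G$ with $|J|\le m$, put $T_J=\mathbb E\prod_{i\in J}(I_i-\pi_i)$. We first show that

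$$|T_J|\le(\eta\tau)^{|J|},\qquad\eta=C\sqrt{m\varepsilon}.\tag{18}$$

Write the correlation matrix on $J$ as $I+\Delta$, and replace $\Delta$ by $z\Delta$. For complex $|z|\le c/(m\varepsilon)$, we have $\|z\Delta\|\le\frac12$. By the Gaussian density formula, the probability that all of $J'\subseteq J$ are faded extends analytically to this disc, with modulus at most $(C\tau)^{|J'|}$. So $T_J(z)$ is analytic there and bounded by $(C\tau)^{|J|}$.

Moreover, $T_J$ vanishes whenever one variable is uncorrelated with the others. Every monomial in its expansion in the entries of $\Delta$ therefore involves every index of $J$. Thus $T_J(z)$ has a zero of order at least $|J|/2$ at $z=0$. Schwarz's lemma gives (18).

Let $e_k$ denote the elementary symmetric polynomials, and put $P_m=\sum_{k\le m}(-1)^ke_k(I_{\mathcal G})$. By the Bonferroni inequalities, the probability that no index of $\mathcal G$ is faded lies between $\mathbb EP_m$ for two consecutive values of $m$. Expanding around $(\pi_i)$ gives

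$$\mathbb EP_m=\sum_{|J|\le m}(-1)^{|J|}T_J\sum_{k\le m-|J|}(-1)^ke_k(\pi_{\mathcal G\setminus J}).$$

The inner sum differs from $\prod_{i\in\mathcal G\setminus J}(1-\pi_i)$ by at most $\theta^{m+1-|J|}/(m+1-|J|)!$. By (18), $\sum_{|J|=l}|T_J|\le(\eta\theta)^l/l!$, and $\eta\theta\to0$. Hence

$$\mathbb EP_m=(1+O(\eta\theta))\prod_{i\in\mathcal G}(1-\pi_i)+O\Big(\frac{(2\theta)^{m+1}}{(m+1)!}\Big)=(1+o(1))e^{-\theta}.$$

*Step 2: the other indices.* Fix $b\notin\mathcal G$ and put $\rho_i=\mathbb Ex_i\bar x_b/(\mathbb E|x_b|^2)^{1/2}$. Any $k$ indices of $\mathcal G$ satisfy $\sum|\rho_i|^2\le1+k\varepsilon$. So fewer than $1/\varepsilon$ of them have $|\rho_i|^2>2\varepsilon$. Discard those.

Condition on a faded value of $x_b$. The remaining covariances change by at most $2\varepsilon$, and the conditional means have modulus at most $\sqrt{2\varepsilon\tau}$. Apply Step 1 to the centered variables, with threshold $\tau(1-\sqrt{2\varepsilon})^2$. The conditional probability that no index of $\mathcal G$ is faded is $O(e^{-\theta})$.

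Summing over $b$, the probability that some index outside $\mathcal G$ is faded and none inside is faded is $O(\varepsilon\theta e^{-\theta})=o(e^{-\theta})$. □

*Proof of Claim 3:* Condition on $H$. For $w\sim\mathcal{CN}(0,X)$, the variables $x_i=h_i^Hw$ have variances at least one. Their covariance matrix is the Gram matrix of the rows $\sqrt M\,o_i^HY^{1/2}$.

The matrix $Y-Y^\circ$ has at most $\operatorname{rank}Y^\circ$ negative eigenvalues. The Powers–Størmer inequality [19] and Lemma 6 give

$$\|Y^{1/2}-(Y^\circ)^{1/2}\|_F^2\le\|Y-Y^\circ\|_*\le|\operatorname{tr}Y-1|+C\sqrt r\,\|Y-Y^\circ\|_F\prec t^{1/8}.$$

Together with (4), this yields

$$\frac1M\sum_i\big\|\sqrt M\,o_i^HY^{1/2}-\gamma_i^H(Y^\circ)^{1/2}\big\|^2\prec t^{1/8}.$$

Since $\varepsilon=t^{1/25}$, all but $\varepsilon M$ of these distances are at most $\varepsilon/4$. Also $\gamma_i^HY^\circ\gamma_j=1_{i=j}+O_\prec(s)$ for all $i,j$. So Lemma 8 applies.

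Take $c_0=10^{-5}$, so that $\ln L=o(\varepsilon^{-1/10})$. The samples are independent given $H$. Hence the distribution function of $\max_lM\min_i|h_i^Hw_l|^2$ is uniformly within $o(1)$ of $(1-e^{-\theta})^L$. For $\theta>\varepsilon^{-1/10}$ this follows by monotonicity.

Finally, $\|X\|_F\lesssim s$. By Bernstein's inequality, $\|w_l\|^2=p(1+O(\sqrt s))$ for all $l\le L$, except with probability $O(Le^{-c/\sqrt s})$. Normalizing the samples therefore multiplies the maximum by $v_{\rm sdr}(1+O(\sqrt s))$. Since $\sqrt s\,\varepsilon^{-1/10}\to0$, and the limit law has density at most one, the claim follows. □

Corollary 1 follows from Claims 1(a), 2 and 3.
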